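# ASYMPTOTICALLY SHARP BOUNDS ON THE EXPECTED RESIDUAL FOR THE TRAFFIC EQUILIBRIUM PROBLEM WITH INDEPENDENT DEMANDS

Claude

*Autonomous unpublished manuscript*

**Abstract:** When travel demands are random, routes chosen in advance rarely form an equilibrium of the scenario that occurs. The expected residual method seeks the choice that comes closest. We ask how close it can come. We consider arbitrary networks with separable arc costs $k_a+h_ax^p$, where $p$ is a positive integer, and at most $N$ routes per origin-destination pair. Each pair observes only its own demand. The residual is measured by the ratio of the expected travel time to the expected time on the routes that are shortest in hindsight. For independent, finitely valued demands, the worst case of the optimal ratio is $(1+o(1))(\ln N)^p$, and a convex program attains this bound. For affine costs and independent sub-Gaussian demands of relative noise level $s/\sqrt{2\ln N}$, the worst case tends to $2/(2-s)$ if $s\le1$, and to $1+s^2$ if $s^2$ is an integer. For the expected value method, the corresponding limit is $1/(1-s)$ if $s<1$ and is infinite otherwise. Independence cannot be dropped in general. However, on undirected networks with $n$ nodes and costs $h_ax$, one set of route proportions has ratio at most $4\ln^2n$ for every demand vector.

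**Key words:** *stochastic variational inequality problem, expected residual method, expected value method, gap function, convexity, traffic equilibrium problem*

**Mathematics Subject Classification:** *90C33, 90C15, 90B20*

## 1 Introduction

Consider a network with arc set $\mathcal A$, a set $W$ of origin-destination (OD) pairs, and a nonempty set $R_w$ of routes (simple paths) for each $w\in W$. Given demands $D=(D_w)$, the traffic equilibrium problem (TEP) asks for a route flow $F\in S(D)$ such that

$$\langle C(F),F'-F\rangle\ge0,\quad\forall F'\in S(D)=\Big\{F'\ge0\ \Big|\ \sum_{r\in R_w}F'_r=D_w,\ w\in W\Big\}.\tag{1.1}$$

Here $C_r(F)=\sum_{a\in r}t_a(x_a)$, and $x_a$ is the flow on arc $a$. We use the standard costs

$$t_a(x)=k_a+h_ax^p,\qquad k_a,h_a\ge0,$$

with a fixed integer $p\ge1$. Writing $u_w=\min_{r\in R_w}C_r(F)$, the gap function of (1.1) is

$$\max_{F'\in S(D)}\langle C(F),F-F'\rangle=\sum_ax_at_a(x_a)-\sum_wD_wu_w.\tag{1.2}$$

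Now let $D$ be random. The ***expected value*** (EV) method solves the problem with mean data. The ***expected residual*** (ER) method of Chen and Fukushima [4] minimizes the mean of a function that measures the violation of equilibrium.

Agdeppa, Yamashita and Fukushima [1] proved that the ER models built on the regularized gap function and the D-gap function are convex for uniformly positive definite affine problems when the parameter is large. They applied the D-gap model to the TEP, interpreted its solution as an equilibrium on average, and observed that it can miss the demand. Other ER models for traffic appear in [5, 6, 19], and those in [5, 6] use recourse. These works address existence, convexity, sampling and computation. We know of no earlier result that determines how large the optimal residual can be over all networks. That value decides whether the solution is close to an equilibrium at all.

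To pose the question for feasible flows, we let each OD pair observe its own demand and nothing else. A *plan* $F$ specifies, measurably in $d$, how each pair $w$ splits a demand $d$ among the routes in $R_w$. It is *proportional* if the fractions do not depend on $d$. An *EV plan* is a proportional plan whose fractions come from an equilibrium for the mean demands. Assuming $E[D_w^{p+1}]<\infty$, put

$$T(F)=E\Big[\sum_ax_at_a(x_a)\Big],\qquad U(F)=E\Big[\sum_wD_wu_w\Big],\qquad\rho(F)=\frac{T(F)}{U(F)},$$

with $\rho=1$ if $T=0$ and $\rho=\infty$ if $U=0<T$. By (1.2), $\rho-1$ is the expected gap divided by the expected shortest-route time. Our ER model is to minimize $\rho$ over all plans. The choice of plan can matter greatly.

**Example 1.1.** There are $N$ origins and one destination, which is entered by $N$ arcs of cost $x$. Origin $w$ is joined to the $w$th of these arcs at cost $0$, and to every other one at constant cost $\varepsilon=2^{2-N}$. The demands are independent and equal $0$ or $2$ with probability $\frac12$.

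The EV plan sends each pair over its own arc. Then $T=2N$ and $U\le N(\varepsilon+2^{2-N})$, so $\rho\ge2^{N-2}$. Splitting every demand equally gives $T-U\le\varepsilon N$ and $U\ge N$, so $\rho\le1+2^{2-N}$.

We say that a network has *at most $N$ alternatives* if, for each $w$, either $|R_w|\le N$ or the routes in $R_w$ together use at most $N$ arcs. Thus $N$ can always be taken to be the number of arcs. Our main result, Theorem 4.2, describes the worst case over all such networks as $N\to\infty$.

For independent, finitely valued demands, the worst case of the optimal ratio is

$$(1+o(1))(\ln N)^p.$$

No bound on the variances, the cost coefficients or the number of OD pairs is needed. A convex program attains this bound for every $p$.

For independent sub-Gaussian demands of relative noise level $c$, the governing parameter is $s=c\sqrt{2\ln N}$. With affine costs and $s$ fixed, the worst-case ratios behave as follows.

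| | $0<s<1$ | $s\ge1$ |
|---|---|---|
| optimal plan | $2/(2-s)$ | between $1+\lfloor s^2\rfloor$ and $1+s^2$ |
| EV plan | $1/(1-s)$ | $\infty$ |

For small $s$, the ER method therefore halves the worst-case residual of the EV method. At $s=1$ the EV ratio becomes unbounded, while the optimal ratio is $2$.

Several lines of work are related. The price of anarchy under random demand [7, 18] compares an equilibrium with a system optimum. Oblivious routing compares a fixed routing with the best routing in hindsight. It achieves polylogarithmic congestion ratios on undirected networks [16], and on directed networks with independent demands [12]. Such efficiency bounds do not control the gap, since an efficient flow may leave a much shorter route unused. Kalai [13] proved that equilibria of large games with independent types are nearly stable in hindsight when each player has little influence. Here a single OD pair may dominate an arc.

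Section 2 gives basic properties of $\rho$. Section 3 proves the upper bounds, and Section 4 proves their sharpness and makes the comparison with the EV method. Dependent demands are treated in Section 5, and Section 6 concludes.

## 2 Convexity and Shortest Routes in Hindsight

We first record the unregularized form of the convexity argument in [1, Theorem 2.1(a)].

**Proposition 2.1.** *If $p=1$, then the set of plans with $\rho(F)\le\gamma$ is convex for every $\gamma\ge1$.*

*Proof.* The function $T$ is a convex quadratic. Each $u_w$ is a minimum of affine functions, so $U$ is concave. The set in question is $\{T-\gamma U\le0\}$. □

With affine costs and finitely many scenarios, the ER model can therefore be solved globally by bisection on $\gamma$.

**Remark 2.2.** On $S(D)$, the regularized gap function and the D-gap function of [1] lie between $0$ and (1.2). Their expectations along a plan with finite $\rho$ are thus at most $(\rho-1)U$. Our lower bounds concern the gap (1.2) only. We also make no claim about minimizers of the unnormalized difference $T-U$.

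The number $N$ enters the upper bounds only through the next lemma.

**Lemma 2.3.** *Suppose that the network has at most $N$ alternatives. Let $\ell_a\ge0$ be constants, and let $Y_a\in[0,1]$ be random variables with $E[Y_a]\le\delta/N$. Then, for every $w$,*

$$E\Big[\min_{r\in R_w}\sum_{a\in r}\ell_a(1-Y_a)\Big]\ge(1-\delta)\min_{r\in R_w}\sum_{a\in r}\ell_a.$$

*Proof.* Let $\lambda$ be the minimum on the right. We may assume $\lambda>0$. Put $Z_r=\sum_{a\in r}\ell_aY_a/\sum_{a\in r}\ell_a\in[0,1]$. The minimum on the left is at least $\lambda(1-\max_rZ_r)$.

Now $\max_rZ_r$ is bounded by $\sum_rZ_r$, and also by the sum of the $Y_a$ over the arcs used by $R_w$. One of these sums has at most $N$ terms, each of mean at most $\delta/N$. □

## 3 Bounds on the Expected Residual for Independent Demands

Both bounds in this section come from an equilibrium in which each OD pair routes according to an optimistic estimate of the arc flows. The estimate must be low enough that hindsight rarely reveals anything better, and high enough on average to account for the actual travel time. Pessimistic adjustments of costs are familiar from risk-averse assignment [15]. We adjust in the opposite direction.

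### 3.1 Sub-Gaussian Demands

We say that the demands have *noise level* $c$ if $D_w=d_w\xi_w$, where $d_w>0$, $\xi_w\ge0$ and

$$E[e^{\lambda(\xi_w-1)}]\le e^{\lambda^2c^2/2},\quad\forall\lambda\in\mathbb R.\tag{3.1}$$

This implies $E[\xi_w]=1$ and $\operatorname{Var}\xi_w\le c^2$. Define

$$\gamma(s)=\begin{cases}2/(2-s)&\text{if }0\le s\le1,\\1+s^2&\text{if }s\ge1,\end{cases}\qquad\kappa(c,\delta)=\frac{e^{(p+1)^2c^2/2}}{(1-\delta)(1-c/2)^{p+1}}.$$

The function $\gamma$ is continuous, and $\kappa(c,\delta)\to1$ as $c,\delta\to0$.

**Theorem 3.1.** *Suppose that the network has at most $N$ alternatives and that the demands are independent with noise level $c\in(0,2)$. Let $\delta\in(0,1)$ and $s=c\sqrt{2\ln(N/\delta)}$.*

(a) *Some proportional plan satisfies $\rho\le\kappa(c,\delta)\gamma(s)^p$.*

(b) *If $s<1$, then every EV plan satisfies $\rho\le\kappa(c,\delta)(1-s)^{-p}$.*

*Proof.* Consider any proportional plan. Let $m_{wa}$ be the mean flow of pair $w$ on arc $a$, so that $x_a=\sum_wm_{wa}\xi_w$. Put

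$$m_a=\sum_wm_{wa},\qquad\sigma_{wa}=\Big(\sum_{v\ne w}m_{va}^2\Big)^{1/2},\qquad o_{wa}=\max\{m_{wa},\ m_a-s\sigma_{wa}\}.$$

The number $o_{wa}$ is the optimistic estimate. Let

$$\lambda_w=\min_{r\in R_w}\sum_{a\in r}t_a(o_{wa}),\qquad\bar T=\sum_am_at_a(m_a).$$

Since $\xi\le e^{\xi-1}$, condition (3.1) and Minkowski's inequality give

$$T\le e^{(p+1)^2c^2/2}\,\bar T.\tag{3.2}$$

Fix $w$, and let $Y_a$ be the indicator of the event $\sum_{v\ne w}m_{va}(\xi_v-1)<-s\sigma_{wa}$. Independence, (3.1) and Chernoff's bound give $E[Y_a]\le e^{-s^2/(2c^2)}=\delta/N$.

If $Y_a=0$, the other pairs put at least $o_{wa}-m_{wa}$ on arc $a$, and so $x_a\ge\min\{1,\xi_w\}\,o_{wa}$. In all cases,

$$t_a(x_a)\ge\min\{1,\xi_w\}^p\,t_a(o_{wa})(1-Y_a).$$

The family $(Y_a)$ is independent of $\xi_w$. Also $E[\min\{1,\xi_w\}]=1-\frac12E|\xi_w-1|\ge1-c/2$, so Jensen's inequality gives $E[\xi_w\min\{1,\xi_w\}^p]\ge(1-c/2)^{p+1}$. Lemma 2.3 now yields

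$$U\ge(1-\delta)(1-c/2)^{p+1}\sum_wd_w\lambda_w.\tag{3.3}$$

It remains to compare $\sum_wd_w\lambda_w$ with $\bar T$.

(a) The optimistic route costs are continuous in the route fractions, which range over a product of simplices. The corresponding variational inequality has a solution [9, Corollary 2.2.5]. At this solution, pair $w$ uses only routes of optimistic cost $\lambda_w$. Hence

$$\sum_wd_w\lambda_w=\sum_a\sum_wm_{wa}t_a(o_{wa}).\tag{3.4}$$

We claim that, on every arc,

$$\sum_wm_{wa}o_{wa}\ge m_a^2/\gamma(s).\tag{3.5}$$

By homogeneity we may assume $m_a=1$. Drop the index $a$ and let $Q=\sum_wm_w^2$. Two applications of the Cauchy–Schwarz inequality give

$$\sum_wm_w\sigma_w\le\Big(\sum_wm_w\sigma_w^2\Big)^{1/2}=\Big(Q-\sum_wm_w^3\Big)^{1/2}\le\sqrt{Q(1-Q)}.$$

Therefore

$$\sum_wm_wo_w\ge\max\big\{Q,\ 1-s\sqrt{Q(1-Q)}\big\}.$$

The second entry is at least $1-s/2$, which settles the case $s\le1$. Let $s\ge1$. If $Q\ge1/(1+s^2)$, the first entry suffices. Otherwise $Q<1/(1+s^2)\le\frac12$, so $\sqrt{Q(1-Q)}\le s/(1+s^2)$ and the second entry is at least $1/(1+s^2)$. This proves (3.5).

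By Jensen's inequality, (3.5) implies $\sum_wm_{wa}o_{wa}^p\ge m_a^{p+1}/\gamma(s)^p$. Since $\gamma(s)\ge1$, the quantity (3.4) is at least $\bar T/\gamma(s)^p$. Combining this with (3.2) and (3.3) proves (a).

(b) Since $\sigma_{wa}\le m_a$, we have $t_a(o_{wa})\ge(1-s)^pt_a(m_a)$. For an EV plan, the mean flows form an equilibrium for the demands $d_w$. Hence $\sum_wd_w\lambda_w\ge(1-s)^p\bar T$, and (3.2) and (3.3) apply again. □

### 3.2 A Convex Model for Arbitrary Independent Demands

Suppose now that each $D_w$ takes finitely many values, each with positive probability. Let $z_{wa}=z_{wa}(D_w)$ be the flow of pair $w$ on arc $a$. It is linear in the plan. For the arcs with $h_a>0$, introduce further variables $\theta_{wa}=\theta_{wa}(D_w)$. Given $L>1$, consider

$$\begin{array}{lll}\text{ER-L}&\min&\displaystyle\sum_a\sum_wE\Big[k_az_{wa}+\frac{h_a}{p+1}\,\frac{z_{wa}^{p+1}}{\theta_{wa}^p}\Big]\\[3mm]&\text{s.t.}&F\text{ is a plan},\quad0\le\theta_{wa}\le1,\quad\displaystyle\sum_wE[\theta_{wa}]\le L.\end{array}$$

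The quotient is $0$ if $z_{wa}=0$, is $+\infty$ if $\theta_{wa}=0<z_{wa}$, and is omitted if $h_a=0$. It is the closed perspective of a convex function. Thus ER-L minimizes a lower semicontinuous convex function, not identically $+\infty$, on a compact convex set, and it has a solution.

The minimum over $\theta$ is a weighted version of the variational formula for the $k$-support norm of Argyriou, Foygel and Srebro [2].

**Theorem 3.2.** *Suppose that the network has at most $N$ alternatives and that the demands are independent and finitely valued. Let $\delta\in(0,1)$ and $L=1+\ln(pN/\delta)$. Then every solution of ER-L satisfies*

$$\rho(F)\le\frac{(L+1)(L+2)\cdots(L+p)}{1-\delta}.$$

*Proof.* We first derive the optimality conditions. Taking all $\theta_{wa}$ equal to a small positive constant verifies Slater's condition for the constraints $\sum_wE[\theta_{wa}]\le L$. Write their Lagrange multipliers as $\frac p{p+1}h_a\tau_a^{p+1}$ with $\tau_a\ge0$, and put $\tau_a=0$ if $h_a=0$. The given solution minimizes the Lagrangian, in which $\theta_{wa}$ appears through

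$$\frac{h_a}{p+1}\Big(\frac{z_{wa}^{p+1}}{\theta_{wa}^p}+p\tau_a^{p+1}\theta_{wa}\Big).\tag{3.6}$$

If $\tau_a>0$, it follows that $\theta_{wa}=\min\{1,z_{wa}/\tau_a\}$, and complementary slackness gives $\sum_wE[\theta_{wa}]=L$. If $\tau_a=0<h_a$, then $\theta_{wa}=1$ wherever $z_{wa}>0$. In both cases, wherever $z_{wa}>0$, the quotient $z_{wa}/\theta_{wa}$ equals

$$o_{wa}:=\max\{z_{wa},\tau_a\}.$$

The minimum of (3.6) over $\theta_{wa}\in[0,1]$ is continuously differentiable in $z_{wa}$, with derivative $h_ao_{wa}^p$. Hence, for each value of $D_w$, pair $w$ uses only routes that are shortest for the arc costs $t_a(o_{wa})$. Call their length $\lambda_w(D_w)$. Then

$$V:=\sum_wE[D_w\lambda_w(D_w)]=\sum_a\sum_wE[z_{wa}t_a(o_{wa})].$$

Next we bound $T$ from above. On an arc with $h_a>0$, let $\Theta_{wa}=\sum_{v\ne w}\theta_{va}$. This is independent of $D_w$. Hölder's inequality gives

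$$x_a^{p+1}\le\Big(\sum_v\theta_{va}\Big)^p\sum_wz_{wa}o_{wa}^p\le\sum_w(1+\Theta_{wa})^pz_{wa}o_{wa}^p.$$

Let $\Theta=\sum_v\theta_v$ be any sum of independent $[0,1]$-valued variables with $E[\Theta]\le L$. For $b\ge1$ and an integer $i\ge1$, expanding one factor gives

$$E(b+\Theta)^i\le b\,E(b+\Theta)^{i-1}+\sum_vE[\theta_v]\,E(b+1+\Theta-\theta_v)^{i-1}\le(b+L)\,E(b+1+\Theta)^{i-1}.$$

By induction, $E(1+\Theta_{wa})^p\le(L+1)\cdots(L+p)$. Consequently

$$T\le(L+1)\cdots(L+p)\,V.\tag{3.7}$$

Finally we bound $U$ from below. Fix $w$ and condition on $D_w$. If $\tau_a=0$, then $x_a\ge o_{wa}$, and we put $Y_a=0$. If $\tau_a>0$, then $z_{va}\ge\tau_a\theta_{va}$ for all $v$, so

$$x_a\ge\max\{z_{wa},\tau_a\Theta_{wa}\}\ge o_{wa}\min\{1,\Theta_{wa}\}.$$

In this case put $Y_a=1-\min\{1,\Theta_{wa}\}^p$. Then

$$Y_a\le p(1-\Theta_{wa})_+\le p\prod_{v\ne w}(1-\theta_{va}).$$

Since $E[\Theta_{wa}]\ge L-1$, independence gives $E[Y_a]\le pe^{1-L}=\delta/N$.

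On every arc we have $t_a(x_a)\ge t_a(o_{wa})(1-Y_a)$. Lemma 2.3 gives $E[u_w\mid D_w]\ge(1-\delta)\lambda_w(D_w)$, and so $U\ge(1-\delta)V$. Together with (3.7), this proves the theorem. □

**Remark 3.3.** ER-L involves only the marginal distributions. Its size grows with the sum of their support sizes, whereas the number of joint scenarios is their product. If all simple paths are routes, it can be written with arc flows, since deleting cycles does not increase the objective.

**Remark 3.4.** Suppose that the actual costs $t_a(\cdot,\omega)$ are random and independent of the demands, with $t_a(\cdot,\omega)\ge t_a$ and $E[t_a(\cdot,\omega)]\le\chi t_a$. Then $U$ does not decrease and $T$ grows by a factor of at most $\chi$. The plans of Theorems 3.1(a) and 3.2 thus keep their bounds up to the factor $\chi$, even if the arc costs depend on one another.

## 4 Sharpness and Comparison with the EV Method

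All lower bounds for the optimal plan come from one family of networks. Fix integers $j\ge1$ and $N\ge2$, and let $K=j+1$. Index the OD pairs by $W=\{0,\dots,j\}\times\mathbb Z_{KN}$. A *line* is a set

$$\{(i,\ y+iy')\mid0\le i\le j\},\qquad y\in\mathbb Z_{KN},\quad y'\in\{1,\dots,N\}.$$

Each line has $K$ points, and each point lies on $N$ lines. Two different lines through a point share no other point, because a nonzero integer of absolute value at most $j(N-1)$ is nonzero modulo $KN$.

For each line $e$, create a directed arc of cost $x^p$ with its own two end nodes. Give each $w$ its own origin and destination. Whenever $w\in e$, add zero-cost arcs from the origin of $w$ to the tail of $e$, and from the head of $e$ to the destination of $w$. The paths of $w$ then correspond exactly to the $N$ lines through $w$.

Let $\eta\in(0,1)$ and $\beta\in[0,1)$. The demands are independent. Each is *high*, $D_w=N$, with probability $q=1-\eta$, and *low*, $D_w=\beta N$, with probability $\eta$.

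**Lemma 4.1.** *On this network, every plan satisfies, for all $\varepsilon,B>0$,*

$$\frac1\rho\le\frac{(1+\varepsilon)^p(1+B)^{p-1}(1+j\beta)}{(qK)^p}+\frac{\zeta^{1/(p+1)}}q,\qquad\zeta=\eta\beta+\frac{j\beta}B+\exp\Big(-\frac{\varepsilon N\eta^j}{1+\varepsilon}\Big).$$

*Proof.* There are $|W|N/K$ lines, and their mean flows sum to at least $qN|W|$. By Jensen's inequality,

$$T=\sum_eE[x_e^{p+1}]\ge|W|Nq(qK)^p.\tag{4.1}$$

Let $f_{we}$ and $f'_{we}$ be the flows of $w$ on $e$ when $w$ is high and low, respectively. If $w$ is high and all other points of $e$ are low, the flow on $e$ is

$$X_{we}=f_{we}+\sum_{v\in e\setminus\{w\}}f'_{ve}.$$

Write the average of $X_{we}$ over the $N$ lines through $w$ as $1+B_w$. Then $B_w\ge0$. Each $f'_{ve}$ is counted for $j$ points $w$, so $\sum_wB_w=j\beta|W|$.

Call a line $e\ni w$ *cheap for $w$* if $X_{we}\le(1+\varepsilon)(1+B_w)$. By Markov's inequality, at least $\varepsilon N/(1+\varepsilon)$ lines are cheap for $w$.

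If $B_w\le B$, let $G_w$ be the event that $w$ is high and all other points of some cheap line are low. If $B_w>B$, let $G_w$ be empty. On $G_w$ we have $u_w\le(1+\varepsilon)^p(1+B_w)^p$, and $P(G_w)\le q$. Hence

$$\sum_wE[D_wu_w1_{G_w}]\le|W|Nq(1+\varepsilon)^p(1+B)^{p-1}(1+j\beta).\tag{4.2}$$

For the remaining part of $U$, put $g_w=(D_w/N)(1-1_{G_w})\in[0,1]$. The lines through $w$ are disjoint apart from $w$. Thus the probability that no cheap line has all its other points low is at most the exponential term in $\zeta$. At most a fraction $j\beta/B$ of the pairs have $B_w>B$, and the low state contributes $\eta\beta$ to $E[g_w]$. Therefore $\sum_wE[g_w]\le\zeta|W|$.

Since $Nu_w\le\sum_{e\ni w}x_e^p$, Hölder's inequality gives

$$\sum_wE[D_wu_w(1-1_{G_w})]\le E\Big[\sum_w\sum_{e\ni w}g_wx_e^p\Big]\le(\zeta|W|N)^{1/(p+1)}(KT)^{p/(p+1)}.\tag{4.3}$$

Add (4.2) and (4.3), divide by $T$, and use (4.1). □

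We now define three worst cases, each taken over all networks with at most $N$ alternatives.

- $\rho^*(N)$ is the supremum of $\inf_F\rho(F)$ for independent, finitely valued demands.
- $\rho^*(N,c)$ is the supremum of $\inf_F\rho(F)$ for independent demands of noise level $c$.
- $\rho^{EV}(N,c)$ is the supremum of $\rho$ over EV plans for independent demands of noise level $c$.

**Theorem 4.2.** *Fix an integer $p\ge1$ and a number $s>0$, and put $c_N=s/\sqrt{2\ln N}$. The following hold as $N\to\infty$.*

(a) *$\rho^*(N)/(\ln N)^p\to1$.*

(b) *$\limsup\rho^*(N,c_N)\le\gamma(s)^p$. If $s\ge1$, then $\liminf\rho^*(N,c_N)\ge(1+\lfloor s^2\rfloor)^p$. Moreover,*

$$\rho^*(N,c_N)\to\gamma(s)^p$$

*if $s^2$ is an integer, and also if $p=1$ and $s\le1$.*

(c) *$\rho^{EV}(N,c_N)$ tends to $(1-s)^{-p}$ if $s<1$, and to $\infty$ if $s\ge1$.*

*Proof.* All upper bounds follow from Theorems 3.1 and 3.2 with $\delta=1/\ln N$. Indeed, $L/\ln N\to1$, $c_N\sqrt{2\ln(N/\delta)}\to s$ and $\kappa(c_N,\delta)\to1$. We prove the lower bounds.

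(a) Fix $\varepsilon\in(0,1)$, and apply Lemma 4.1 with

$$\beta=0,\qquad B=q=\varepsilon,\qquad j=\Big\lfloor\frac{(1-\varepsilon)\ln N}{-\ln(1-\varepsilon)}\Big\rfloor.$$

Then $N\eta^j\ge N^\varepsilon$, so the term containing $\zeta$ is $o((\ln N)^{-p})$. Hence

$$\liminf\frac{\rho^*(N)}{(\ln N)^p}\ge\frac1{(1+\varepsilon)^{2p-1}}\Big(\frac{\varepsilon(1-\varepsilon)}{-\ln(1-\varepsilon)}\Big)^p.$$

The right side tends to $1$ as $\varepsilon\to0$.

(b) We use the Kearns–Saul inequality [14], of which a proof is given in [3]. It states that a Bernoulli variable $Z$ of mean $\eta<\frac12$ satisfies

$$E[e^{\lambda(Z-\eta)}]\le\exp\Big(\frac{(1-2\eta)\lambda^2}{4\ln((1-\eta)/\eta)}\Big),\quad\forall\lambda\in\mathbb R.$$

Fix $j$ and $\Delta\in(0,1)$ with $j\Delta^2<s^2$. Choose $\nu$ with $\Delta^2/s^2<\nu<1/j$, and put $\beta=1-\Delta$ and $\eta=N^{-\nu}$. Each demand, divided by its mean, is distributed as

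$$\xi=\frac{1-\Delta Z}{1-\Delta\eta}.\tag{4.4}$$

This variable satisfies (3.1) with $c^2=(1+o(1))\Delta^2/(2\nu\ln N)$, which is less than $c_N^2$ for large $N$. Also $q\to1$ and $N\eta^j\to\infty$. Letting $N\to\infty$ and then $\varepsilon\to0$ in Lemma 4.1, we obtain

$$\limsup\frac1{\rho^*(N,c_N)}\le\frac{(1+B)^{p-1}(1+j\beta)}{(1+j)^p}+\Big(\frac{j\beta}B\Big)^{1/(p+1)}.$$

If $s\ge1$, take $j=\lfloor s^2\rfloor$ and $B=\sqrt\beta$, and let $\Delta\uparrow1$. The right side tends to $(1+\lfloor s^2\rfloor)^{-p}$.

If $p=1$ and $s\le1$, take $j=1$, let $B\to\infty$, and then let $\Delta\uparrow s$. The right side tends to $(2-s)/2$.

(c) Use the network of Example 1.1, with cost $x^p$ in place of $x$ and with any fixed $\varepsilon>0$. Let the demands be independent copies of (4.4), with $j=1$ and $\Delta<\min\{s,1\}$. For large $N$ they have noise level $c_N$.

The equilibria for the mean demands minimize $\sum_a\int_0^{x_a}t_a$. The only minimizer sends each pair over its own arc, since this equalizes the loads and uses no arc of cost $\varepsilon$. For this plan, $T\ge N$.

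Let $H=1/(1-\Delta\eta)$ be the high value of the demand. We always have $u_w\le H^p$, and $u_w\le\varepsilon+(\beta H)^p$ if some demand is low. Thus

$$U\le NH\big(\varepsilon+(\beta H)^p+H^p(1-\eta)^N\big).$$

Since $H\to1$ and $N\eta\to\infty$, we get $\liminf\rho^{EV}(N,c_N)\ge1/(\varepsilon+(1-\Delta)^p)$. Let $\varepsilon\to0$ and $\Delta\uparrow\min\{s,1\}$. □

**Remark 4.3.** The lower bounds in (b) hold for all plans, while the upper bound uses proportional plans. Wherever the two meet, letting the route fractions depend on a pair's own demand does not improve the limiting worst case.

## 5 The Case of Dependent Demands

Without independence there is no bound in terms of $N$.

**Example 5.1.** Let $m$ OD pairs reach two common parallel arcs, of costs $x$ and $1$, through zero-cost connectors. Thus $N=2$. An active pair has demand $m^{-1/2}$, and an inactive pair has none. Give weight $1$ to each scenario with exactly one active pair, and weight $m^{-1/2}$ to the scenario in which all are active. Normalizing the weights does not change $\rho$.

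Let $y$ be the average fraction that the pairs send over the second arc when active. Then $T\ge\sqrt m\,(y+(1-y)^2)$ and $U\le2$. Every plan therefore has $\rho\ge\frac38\sqrt m$. This network may be taken to be undirected.

If the network is directed, we may instead replace the second arc by a private arc of cost $\sqrt m\,x$ for each pair. Then $T\ge\sqrt m\,(y^2+(1-y)^2)$ and $U\le2$, so $\rho\ge\frac14\sqrt m$.

The first version uses a free-flow time, and the second uses one-way arcs. We now exclude both.

Consider a connected undirected network with $n\ge2$ nodes and costs $t_a(x)=h_ax$, where $h_a>0$. The flow $x_a$ counts both directions, and all simple paths are routes. For an arc or an OD pair, let $b_a$ or $b_w$ be the difference of the unit vectors of its two distinct end nodes. Let $\mathcal L=\sum_ab_ab_a^T/h_a$, with pseudoinverse $\mathcal L^+$. The unit electrical flow of $w$ is

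$$f_w(a)=b_a^T\mathcal L^+b_w/h_a.$$

It is acyclic, so it decomposes into simple paths. This defines the *electrical plan*, a proportional plan with $x_a=\sum_wD_w|f_w(a)|$. Under it, each pair routes as it would in equilibrium if it were alone in the network.

**Theorem 5.2.** *For undirected networks with costs $h_ax$ as above, the following hold.*

(a) *For every demand vector $D\ge0$, the electrical plan satisfies*

$$\sum_ah_ax_a^2\le4\ln^2n\sum_wD_wu_w.$$

*Hence $\rho\le4\ln^2n$ for every joint demand distribution with finite second moments.*

(b) *For infinitely many $n$, there are a network and a joint demand distribution for which every plan has $\rho=\Omega(\ln n/\ln\ln n)$.*

The heat-kernel and entropy computation below is adapted from the localization theorem for electrical flows of Gurel-Gurevich, Nachmias and Sachdeva [11], which sharpened [17]. Localization was applied to oblivious routing in [10]. The additional step here is to bring in the shortest routes through (5.1).

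*Proof.* (a) Discard the pairs with $D_w=0$, and assume that some pair remains. Put

$$G_{wv}=b_w^T\mathcal L^+b_v,\qquad g_w=\sum_v|G_{wv}|D_v>0,\qquad U_0=\sum_wD_wg_w,\qquad T_0=\sum_ah_ax_a^2.$$

Summing potential differences along $r\in R_w$ gives $\sum_{a\in r}h_a|f_v(a)|\ge|G_{wv}|$. Hence $u_w\ge g_w$, and it suffices to prove $T_0\le4U_0\ln^2n$.

We first show that every $\varphi\in\mathbb R^n$ satisfies

$$J:=\sum_w\frac{D_w}{g_w}(b_w^T\varphi)^2\le\varphi^T\mathcal L\varphi.\tag{5.1}$$

Let $y_w=(D_w/g_w)b_w^T\varphi$. From $2|y_wy_v|\le y_w^2D_v/D_w+y_v^2D_w/D_v$ we get $y^TGy\le\sum_wy_w^2g_w/D_w=J$. Then

$$J=\Big(\sum_wy_wb_w\Big)^T\varphi\le(y^TGy)^{1/2}(\varphi^T\mathcal L\varphi)^{1/2}$$

gives (5.1).

Define two probability vectors on the nodes. The vector $\mu^1$ places mass $D_wg_w/(2U_0)$ on each end of each pair $w$. The vector $\mu^2$ places mass $h_ax_a^2/(2T_0)$ on each end of each arc $a$. For $\varepsilon>0$, let

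$$\mu=\frac{\mu^1+\mu^2+\varepsilon\mathbf 1/n}{2+\varepsilon}.$$

Let $\psi>0$ satisfy $\mu^T\psi=1$, and put $\varphi=\sqrt\psi$. Factor each difference of $\psi$ as $(\varphi_i-\varphi_{i'})(\varphi_i+\varphi_{i'})$. The Cauchy–Schwarz inequality and (5.1) give

$$\Big(\sum_wD_w|b_w^T\psi|\Big)^2\le4U_0\langle\mu^1,\psi\rangle\,\varphi^T\mathcal L\varphi,\qquad\Big(\sum_ax_a|b_a^T\psi|\Big)^2\le4T_0\langle\mu^2,\psi\rangle\,\varphi^T\mathcal L\varphi.$$

We have $\langle\mu^1+\mu^2,\psi\rangle\le2+\varepsilon$. The scalar inequality $4(\sqrt y-\sqrt{y'})^2\le(y-y')(\ln y-\ln y')$ gives $4\varphi^T\mathcal L\varphi\le(\ln\psi)^T\mathcal L\psi$. Therefore

$$\Big(\sum_wD_w|b_w^T\psi|\Big)\Big(\sum_ax_a|b_a^T\psi|\Big)\le\Big(1+\frac\varepsilon2\Big)\sqrt{U_0T_0}\;(\ln\psi)^T\mathcal L\psi.\tag{5.2}$$

Let $M=\operatorname{diag}(\mu)$ and $H_t=e^{-tM^{-1}\mathcal L}M^{-1}$. This matrix is symmetric, has positive entries for $t>0$, and tends exponentially fast to $\mathbf 1\mathbf 1^T$. Its $i$th column $\psi_t^i$ satisfies $\mu^T\psi_t^i=1$.

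Since $\mathcal LH_t=-M\,dH_t/dt$, we have $\mathcal L\int_0^\infty H_tb_w\,dt=b_w$. Together with $H_{2t}=H_tMH_t$, this gives

$$b_a^T\mathcal L^+b_w=2\int_0^\infty\sum_i\mu_i\,(b_a^T\psi_t^i)(b_w^T\psi_t^i)\,dt.\tag{5.3}$$

The entropy $\mu^T(\psi_t^i\ln\psi_t^i)$ goes from $\ln(1/\mu_i)$ at $t=0$ to $0$ at $t=\infty$. Its derivative is $-(\ln\psi_t^i)^T\mathcal L\psi_t^i$. Thus (5.2) and (5.3) imply

$$T_0=\sum_{a,w}x_aD_w|b_a^T\mathcal L^+b_w|\le(2+\varepsilon)\sqrt{U_0T_0}\sum_i\mu_i\ln\frac1{\mu_i}\le(2+\varepsilon)\sqrt{U_0T_0}\,\ln n.$$

Letting $\varepsilon\to0$ proves (a).

(b) By the theorem of Erdős and Sachs [8], for every integer $g\ge3$ there is a connected $2g^2$-regular graph of girth greater than $g$ with $\ln n=O(g\ln g)$. It has $m=g^2n$ edges. Put $h_a=1$, and make the two ends of each edge an OD pair.

For each edge $e$, give weight $1$ to the scenario with unit demand on $e$ alone. Give weight $g^{-2}$ to the scenario with unit demand on every edge.

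Fix a plan, and let $y$ be the average fraction of a unit demand that is sent over the direct edge. Every other route has at least $g$ edges. In the last scenario, write the average edge flow as $gX$, so that $X\ge1-y$. After weighting, this scenario contributes at least $mX^2$ to $T$. Since $u_e\le x_e$, it contributes at most $mX/g$ to $U$.

Let $T_e$ be the total travel time in the scenario of $e$, and let $Y^2$ be the average of the $T_e$. Then $Y\ge y$. In that scenario, averaging route costs over the electrical flow gives $u_e\le\sqrt{T_e}\,\|f_e\|$. Moreover, $\sum_e\|f_e\|^2=\operatorname{tr}(\mathcal L^+\mathcal L)=n-1$. These scenarios thus contribute $mY^2$ to $T$ and at most $Y\sqrt{mn}=mY/g$ to $U$. Hence

$$\rho\ge g\,\frac{X^2+Y^2}{X+Y}\ge\frac{g(X+Y)}2\ge\frac g2,$$

and $g=\Omega(\ln n/\ln\ln n)$. □

## 6 Conclusion

We have studied how close to equilibrium a network with costs $k_a+h_ax^p$ can be kept when each OD pair knows only its own demand. For independent, finitely valued demands, the worst-case ratio is asymptotically $(\ln N)^p$, and the convex model ER-L attains this bound. For independent sub-Gaussian demands, the worst-case ratio of the EV method becomes unbounded at $c\sqrt{2\ln N}=1$, whereas the optimal ratio stays bounded for every fixed value of this parameter.

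Some questions remain. Theorem 4.2(b) does not identify the limit when $s>1$ and $s^2$ is not an integer, or when $p>1$ and $s<1$. For $p>1$, we have not shown that the plan of Theorem 3.1(a) can be computed efficiently. The two bounds in Theorem 5.2 do not meet. Finally, our bounds assume separable costs, and it would be useful to extend them to interacting arcs such as those in the sample network of [1].
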